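# The Price of Dropping Monotonicity in Causal Chains of Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghighat and Janzing test a causal pathway by comparing its negative log-likelihood with an Erlang tail, whose order is the number $n$ of nodes that are not root causes. Their guarantee assumes that every mechanism is monotone in the features defining the events. We study how far this assumption can be removed. If each of the $n$ nodes has at most one parent, then for arbitrary known mechanisms and prescribed target features, the other features can be chosen in advance so that the Chernoff form of the Erlang bound holds at a given threshold, for almost every value of the root causes. For chains with $n\ge2$ links and thresholds $c\ge n$, we prove that the best possible worst-case tail lies between $1/5$ and $e\sqrt n$ times the Erlang tail of order $n+1$. Dropping monotonicity thus costs one additional node, up to this factor. For features that must serve all thresholds at once, an integral test characterizes the achievable tails up to constants. A single node with two parents can defeat every choice of features.

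## 1. Introduction

An explanation of a rare event often has the form "$z$ is large because $y$ is large, and $y$ is large because $x$ is large". Haghighat and Janzing (2026), cited below as HJ, make such statements testable. Each variable is replaced by the event that some real-valued feature of it reaches the observed level. The explanation is rejected if these events are too unlikely given their parent events. The p-value for this test rests on *feature monotonicity*: larger features of the parents must make the feature of the child stochastically larger.

Many mechanisms are not monotone for any choice of the parent's feature. HJ suggest using their p-value as a guide in such cases too, expecting that good explanations will use nearly monotone features. This raises a question about the freedom in their framework. The feature of the target is part of what we want to explain, but the other features are ours to choose. Can we always choose them, before seeing the anomalous sample, so that the test is valid? If so, how much weaker must its guarantee be?

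**Our contributions.** Let $L$ be the statistic of HJ, let $n$ be the number of nodes that are not root causes, and put

$$
\mathrm{Erl}_n(c):=e^{-c}\sum_{i=0}^{n-1}\frac{c^i}{i!}.
$$

Under feature monotonicity, HJ show that $\Pr[L\ge c]\le \mathrm{Erl}_n(c)$. We prove the following.

1. Suppose each node other than the root causes has at most one parent. For arbitrary mechanisms and each $c>n$, there are features with $\Pr[L\ge c]\le (ec/n)^ne^{-c}$ for almost every value of the root causes (Theorem 3.3).
2. On monotone chains, the worst-case tail $\mathrm{Erl}_n$ cannot be lowered, even by choosing the explaining events with hindsight (Theorem 4.1).
3. On general finite chains with $n\ge2$ and $c\ge n$, the optimal worst-case tail lies between $\frac15\mathrm{Erl}_{n+1}(c)$ and $e\sqrt n\,\mathrm{Erl}_{n+1}(c)$. The lower bound applies to all features (Theorem 4.3).
4. Let $\gamma\ge1$ be nondecreasing and of subexponential growth. On chains, one choice of features can guarantee a tail $O(\gamma(c)^ne^{-c})$ for all $c$ exactly when $\int_0^\infty dc/\gamma(c)<\infty$ (Theorem 4.4).

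Example 4.5 shows that no such guarantee extends to all DAGs.

**Related work.** The closest result is Theorem 4.3 of HJ. It builds on the **outlier scores** of Budhathoki et al. (2022) and Orchard et al. (2025); Orchard et al. (2026) use such scores to falsify causal graphs. Scores that condition on the exact values of the parents obey an Erlang bound without monotonicity. They are not functions of the binary events, however, and so do not control the explanation score of a pathway. To pass to marginal scores, Orchard et al. (2025) assume *score typicality*. They derive it from monotonicity and injectivity, or approximately for a randomly drawn parent value. Our features handle almost every parent value individually. Ebtekar et al. (2025) avoid monotonicity through **algorithmic randomness**, at the cost of uncomputable scores and machine-dependent constants. We keep the statistic of HJ, and our construction is a finite algorithm on finite ranges.

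We borrow two tools. One is the **calibration** of p-values into e-values (Vovk and Wang, 2021). The other is **peeling**, which builds an order by repeatedly removing an element that is no worse than average, as in smallest-last orderings of graphs (Matula and Beck, 1983). To our knowledge, neither the existence of these features nor the lower bounds have been shown before.

Section 2 recalls the test. Section 3 constructs the features, and Section 4 states the limits on any such construction. The lower bounds are proved in the appendices.

## 2. Pathway Tests and Their Features

Let $(X_j)_{j\in N}$ be variables with arbitrary measurable ranges, connected by a finite causal DAG whose mechanisms are Markov kernels. We write $P$ for their distribution in the normal regime. A set $R\subseteq N$ of root causes is given, and $n:=|N\setminus R|\ge1$. Probability and expectation under $do(X_R=x_R)$ are denoted by $\Pr_{x_R}$ and $\mathbb E_{x_R}$. Logarithms are natural.

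A *feature* is a measurable real-valued function $\tau_j$ of $X_j$. It assigns to each value $x_j$ the *upper set*

$$
U_j(x_j):=\{x':\tau_j(x')\ge\tau_j(x_j)\}.
$$

**Definition 2.1** (pathway statistic, HJ). For a sample $x$, let $B_j$ be the event $X_j\in U_j(x_j)$. Set

$$
L_j:=-\log P\Big(B_j\;\Big|\bigcap_{i\in \mathrm{Pa}(j)}B_i\Big),\qquad L:=\sum_{j\notin R}L_j. \tag{1}
$$

The probabilities in (1) refer to the normal regime, while the sample comes from the intervention. A mechanism is *feature monotone* if $P(\tau_j(X_j)\ge t\mid x_{\mathrm{Pa}(j)})$ is nondecreasing in the features of the parents, for each $t$. When all mechanisms have this property, HJ prove

$$
\Pr\nolimits_{x_R}[L\ge c]\le \mathrm{Erl}_n(c). \tag{2}
$$

A *chain* is a model $X_0\to X_1\to\dots\to X_n$ with $R=\{0\}$ and target $X_n$. The Markov model of the binary events then has the correct marginals. The pathway explanation score of HJ is therefore $1-L/T$, where $T:=-\log P(B_n)$ measures the rarity of the target. We call a chain *finite* if all ranges are finite and every value has positive probability under $P$.

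Choosing features cannot in general make a mechanism monotone.

**Example 2.2** (crossing tails). Let $Y$ given $X=x>0$ be centered Gaussian with variance $x^2$, and let the feature of $Y$ be the identity. For $x\ne x'$, the two conditional survival functions cross at zero. Monotonicity then excludes both $\tau(x)\ge\tau(x')$ and $\tau(x')\ge\tau(x)$.

**Definition 2.3** (tree-like model). A model is *tree-like* if every node outside $R$ has at most one parent. A node is *terminal* if it has no child outside $R$.

Features of terminal nodes are prescribed, and the others may be chosen. "Almost every $x_R$" means that each coordinate $x_r$ avoids a fixed null set of $P(X_r)$. In a finite chain this includes every $x_0$.

## 3. Constructing Features

Choose a parent value at random from a set $U$ and generate its child. The child's tail probability, computed conditionally on $U$, is then a valid p-value. Hence some parent values in $U$ do at least as well as average when tested against $U$. We put those values at the bottom of the order, which makes $U$ their upper set, and repeat with the rest.

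**Definition 3.1** (calibrator). A calibrator is a nondecreasing function $f:[0,\infty]\to[0,\infty]$ with $\int_0^\infty f(s)e^{-s}\,ds\le1$.

This is the notion of Vovk and Wang (2021) on a logarithmic scale. If $Y'$ is an independent copy of a real variable $Y$, then $-\log P(Y'\ge Y\mid Y)$ is stochastically dominated by a standard exponential variable. Consequently,

$$
\mathbb E\, f\big(-\log P(Y'\ge Y\mid Y)\big)\le1. \tag{3}
$$

**Lemma 3.2** (peeling). *Let $X$ have law $\pi$. Let $Y_1,\dots,Y_d$ be generated from $X$ by kernels $Q_1,\dots,Q_d$, and let them have features $\sigma_1,\dots,\sigma_d$. For a calibrator $f$ and a set $U$ with $\pi(U)>0$, define*

$$
\phi_{k,U}(x):=\int f\Big(-\log P\big(\sigma_k(Y_k)\ge\sigma_k(y)\mid X\in U\big)\Big)\,Q_k(dy\mid x).
$$

*There is a feature of $X$ such that, for $\pi$-almost every $x$, the upper set $U(x)$ has positive probability and $\prod_{k=1}^d\phi_{k,U(x)}(x)\le1$.*

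*Proof.* Apply (3) to the law of $\sigma_k(Y_k)$ given $X\in U$. This gives $\mathbb E[\phi_{k,U}(X)\mid X\in U]\le1$ for each $k$. The measurable set

$$
D(U):=\Big\{x\in U:\ \frac1d\sum_{k=1}^d\phi_{k,U}(x)\le1\Big\}
$$

therefore has positive probability. By the inequality of arithmetic and geometric means, $\prod_k\phi_{k,U}\le1$ on $D(U)$.

Let $U^0$ be the whole range. As long as $\pi(U^\xi)>0$, put $U^{\xi+1}:=U^\xi\setminus D(U^\xi)$, and take intersections at limit ordinals. The removed sets are disjoint and have positive probability. The recursion thus stops at a countable ordinal $\zeta$ with $\pi(U^\zeta)=0$, and all the sets are measurable.

Define $\tau:=1-\pi(U^\xi)$ on $D(U^\xi)$ for $\xi<\zeta$, and $\tau:=1$ on $U^\zeta$. These values increase strictly with $\xi$. Hence every $x\in D(U^\xi)$ has upper set exactly $U^\xi$. ∎

On a finite range, the number of rounds is at most the number of values.

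**Theorem 3.3** (features for arbitrary mechanisms). *Fix a tree-like model, features for its terminal nodes, and a calibrator $f$. The remaining features can be chosen, independently of $x_R$ and of the sample, so that for almost every $x_R$*

$$
\mathbb E_{x_R}\prod_{j\notin R}f(L_j)\le1. \tag{4}
$$

*In particular, for each $c>n$ there are features such that for almost every $x_R$*

$$
\Pr\nolimits_{x_R}[L\ge c]\le\Big(\frac{ec}{n}\Big)^ne^{-c}. \tag{5}
$$

*Proof.* Visit the nonterminal nodes in reverse causal order. At node $i$, the features of its children outside $R$ are already fixed, and $i$ is their only parent. Choose $\tau_i$ by applying Lemma 3.2 to these children. Let $Z_i$ be the exceptional null set.

We first check that the intervention avoids $Z_i$. Follow parents from $i$ until reaching a root cause or a parentless node outside $R$. In the latter case, the intervention leaves the law of $X_i$ unchanged. In the former, that law depends on a single coordinate $x_r$, and its average over $P(X_r)$ is $P(X_i)$. Either way, $\Pr_{x_R}[X_i\in Z_i]=0$ for almost every $x_R$.

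Now generate the sample in stages. First draw the parentless nodes outside $R$. Each contributes a factor of mean at most one to (4), by (3). Then visit the nonterminal nodes $i$ in causal order, and draw all children of $i$ outside $R$. These children are conditionally independent given the past. The product of their factors has conditional mean $\prod_k\phi_{k,U_i(x_i)}(x_i)\le1$. This proves (4).

For (5), take $f(s)=(1-\theta)e^{\theta s}$ with $\theta=1-n/c$. Markov's inequality bounds the probability by $(1-\theta)^{-n}e^{-\theta c}=(ec/n)^ne^{-c}$. ∎

The right side of (5) is the Chernoff bound for a sum of $n$ independent standard exponentials. It does not depend on the ranges or the mechanisms. For four links at level $0.05$, the rejection threshold is about $11.1$, compared with $7.8$ under monotonicity.

**Corollary 3.4** (explanation scores of chains). *Fix a chain, its target feature, and $\alpha\in(0,1)$. There are features such that, for almost every $x_0$, with probability at least $1-\alpha$,*

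$$
L<c_\alpha:=n+\sqrt{2n\log(1/\alpha)}+\log(1/\alpha).
$$

*On this event the pathway explanation score exceeds $1-c_\alpha/T$ whenever $T>0$.*

*Proof.* Write $c_\alpha=n(1+u+u^2/2)$ with $u=\sqrt{2\log(1/\alpha)/n}$. Since $1+u+u^2/2\le e^u$, the bound (5) is at most $e^{-nu^2/2}=\alpha$. ∎

## 4. Limits of Feature Selection

### 4.1 Monotone Chains

One might hope that optimizing the events would improve on (2) when the mechanisms are already monotone. In the worst case it does not.

**Theorem 4.1** (optimality of the Erlang bound). *Let $n\ge1$ and $c,\eta>0$. There are a finite feature-monotone chain and a value $x_0$ for which the following holds with $\Pr_{x_0}$-probability at least $\mathrm{Erl}_n(c)-\eta$. All nonempty sets $V_0,\dots,V_n$ with $x_0\in V_0$ and $V_n=U_n(x_n)$ satisfy*

$$
-\sum_{j=1}^n\log P(X_j\in V_j\mid X_{j-1}\in V_{j-1})>c.
$$

The sets may depend on the entire sample. The proof is in Appendix B.

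### 4.2 Tests at a Fixed Level

**Definition 4.2** (optimal tail). Let

$$
p_n(c):=\sup\ \min_{\tau_0,\dots,\tau_{n-1}}\ \max_{x_0}\ \Pr\nolimits_{x_0}[L>c],
$$

where the supremum runs over finite chains with $n$ links and their target features $\tau_n$.

The minimizing features may depend on the chain and on $c$. For a single link, $p_1(c)=e^{-c}$ for every $c>0$. The upper bound is (4) with $f(s)=e^c\,\mathbf 1[s\ge c]$, and the lower bound is Theorem 4.1. So one link at one level costs nothing. From two links onward there is a cost, and it does not accumulate along the chain.

**Theorem 4.3** (one additional node). *For all $n\ge2$ and $c\ge n$,*

$$
\frac14\,\frac{c^n}{n!}\,e^{-c}\ \le\ p_n(c)\ \le\ e\sqrt n\,\frac{c^n}{n!}\,e^{-c}, \tag{6}
$$

*and*

$$
\frac15\,\mathrm{Erl}_{n+1}(c)\ \le\ p_n(c)\ \le\ e\sqrt n\,\mathrm{Erl}_{n+1}(c). \tag{7}
$$

For fixed $n\ge2$, the ratio $p_n(c)/\mathrm{Erl}_n(c)$ therefore grows linearly in $c$. No choice of features makes the p-value (2) valid for all chains, even up to a factor depending only on $n$.

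The proof is in Appendix C. Its idea is to let the last mediator take many equally likely values, each able to trigger a different target value with a different probability. In any order, most of these values share their upper set with many others. This dilutes their success probabilities and adds about $\log(c/n)$ to $L$. The earlier links steer the sample toward the value for which this addition just crosses the threshold.

### 4.3 Tests at All Levels

To report a p-value, we need one choice of features that works for every threshold. This is strictly harder.

**Theorem 4.4** (integral test). *Fix $n\ge1$. Let $\gamma:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\log\gamma(c)=o(c)$. The following are equivalent.*

*(i) $\int_0^\infty dc/\gamma(c)<\infty$.*

*(ii) There is a constant $C$ such that every finite chain with $n$ links and a prescribed target feature has features satisfying*

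$$
\Pr\nolimits_{x_0}[L\ge c]\le C\,\gamma(c)^ne^{-c}\qquad\text{for all }x_0\text{ and all }c\ge0. \tag{8}
$$

*Under (i), the same bound is achievable in every tree-like model, for almost every $x_R$.*

The proof is in Appendix D. The choice $\gamma(c)=1+c$ fails the test. Since $\mathrm{Erl}_{n+1}(c)\le(1+c)^ne^{-c}$, no constant multiple of $\mathrm{Erl}_{n+1}$ can be guaranteed at all levels at once. The choice $\gamma(c)=(1+c)\log^2(e+c)$ passes, so a multiple of $\mathrm{Erl}_{n+2}$, with a constant depending on $n$, can be guaranteed.

### 4.4 Nodes with Two Parents

Theorem 3.3 does not extend to all DAGs.

**Example 4.5** (diamond). Let $X_0\in\{0,1\}^2$ be the root cause. It equals each of $01$ and $10$ with probability $\epsilon/2$, and each of $00$ and $11$ with probability $(1-\epsilon)/2$. Let $X_1,X_2$ be its coordinates. The target is $X_3=X_1\oplus X_2$, with the identity as its feature.

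Given any features, choose $x_0\in\{01,10\}$ so that its first coordinate minimizes $\tau_1$. Then $x_3=1$ and $U_1(x_1)=\{0,1\}$. Under $P$, the target is independent of $X_2$. Hence $P(B_3\mid B_1\cap B_2)=\epsilon$, and $L\ge\log(1/\epsilon)$ with probability one. As $\epsilon$ is arbitrary, no nontrivial tail bound holds uniformly over mechanisms on this graph.

## 5. Discussion

On chains, the worst-case cost of dropping monotonicity is small and unavoidable. At a fixed level it amounts to one additional node in the Erlang tail, up to the factor in (7). At all levels together, the achievable rates are those that pass an integral test.

We have not determined whether the factor $\sqrt n$ in Theorem 4.3 is necessary. Our construction also assumes that the normal regime is known, and the features it returns need not have a short verbal description. The results concern false rejections and explanation scores. They do not bound the power of the test or the accuracy of the resulting abstraction.

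## Impact Statement

This work is theoretical. It gives conditions under which a test of causal explanations rarely rejects a correct one. Passing the test does not establish that an explanation is true.

## A. Chains with Prescribed Rarity

All three lower bounds use the following construction. Take finite nonempty sets $S_0,\dots,S_n$. Give each state $y$ of each set a *height* $h(y)\in\{0,\dots,D\}$ and a *weight* $w(y)>0$. For $1\le j\le n$, take a nonnegative matrix $K_j$ on $S_{j-1}\times S_j$ with row sums at most one.

The range of $X_j$ is $S_j$ together with an idle state $*$. For small $\epsilon>0$ and $y\in S_j$, put

$$
\mu_j(y):=w(y)\,\epsilon^{(n-j)(D+1)+1+h(y)}.
$$

For states other than $*$, define

$$
P(X_0=y)=\mu_0(y),\qquad P(X_j=y\mid X_{j-1}=*)=\mu_j(y),\qquad P(X_j=y\mid X_{j-1}=x)=K_j(x,y).
$$

All remaining mass goes to $*$, and we write $K_j(x,*)$ for this mass in row $x$. A path that avoids $*$ has interventional probability $\prod_jK_j(x_{j-1},x_j)$, which does not depend on $\epsilon$.

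For a nonempty set $U\subseteq S_j$, let $h(U)$ be its minimum height. Its *lowest states* are those of height $h(U)$.

**Lemma A.1** (limiting conditionals). *Let $U$ be a nonempty subset of the range of $X_{j-1}$, and let $V$ be a subset of the range of $X_j$. As $\epsilon\to0$, the probability $P(X_j\in V\mid X_{j-1}\in U)$ converges to a limit $q_j(V\mid U)$. If $*\in U$, the limit is $\mathbf 1[*\in V]$. Otherwise it is the $w$-weighted mean of $K_j(x,V)$ over the lowest states $x$ of $U$.*

*Proof.* We show by induction that $P(X_j=y)=\mu_j(y)(1+O(\epsilon))$ for $y\in S_j$. This holds for $j=0$. If it holds for $j-1$, then

$$
P(X_{j-1}\ne *)=O\big(\epsilon^{(n-j+1)(D+1)+1}\big)=O(\epsilon\,\mu_j(y)),
$$

which gives the claim for $j$.

Conditional on $U$, the law of $X_{j-1}$ therefore concentrates on $*$ if $*\in U$. Otherwise it concentrates on the lowest states of $U$, in proportion to their weights. Finally, the transition from $*$ to $*$ has probability tending to one. ∎

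For a sequence of nonempty sets $V_0,\dots,V_n$, write

$$
\Lambda:=-\sum_{j=1}^n\log q_j(V_j\mid V_{j-1})\in[0,\infty].
$$

When the sets are the upper sets of a sample, $\Lambda$ is the limit of $L$. We use three consequences of the lemma.

**(a)** There are finitely many sequences of sets. Given $c$, one sufficiently small $\epsilon$ therefore works for all of them: $\Lambda>c$ implies that the corresponding sum under $P$ exceeds $c$.

**(b)** If $*\notin V_n$ and $\Lambda<\infty$, then no $V_j$ contains $*$. Otherwise the last set containing $*$ would give a zero factor.

**(c)** Suppose that link $j$ raises the height by at least $g$ with probability at most $e^{-\delta g}$, for all integers $g\ge0$ and all starting states in $S_{j-1}$. Then, for nonempty sets without $*$,

$$
q_j(V\mid U)\le e^{-\delta(h(V)-h(U))}.
$$

## B. Proof of Theorem 4.1

Fix $\delta>0$ and an integer $D>c/\delta$. Let $S_j=\{0,\dots,D\}$, with $h(y)=y$ and unit weights. Link $j$ sends $y$ to $\min(y+G_j,D)$. Here $G_j=\lfloor E_j/\delta\rfloor$ for independent standard exponentials $E_j$.

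Use the height as the feature, and give $*$ the feature $-1$. The rows of $K_j$ increase stochastically with $y$. The row of $*$ lies below all of them once $\sum_y\mu_j(y)\le e^{-\delta D}$. The chain is therefore feature monotone for small $\epsilon$.

Take $x_0=0$, so that $x_n=\min(\sum_jG_j,D)$. Consider any sets as in the theorem. If $\Lambda<\infty$, then (b) gives $h(V_0)=0$ and $h(V_n)=x_n$. Multiplying the bounds (c) yields $\Lambda\ge\delta x_n$. Moreover,

$$
\Pr[\delta x_n>c]\ \ge\ \Pr\Big[\sum_jE_j>c+n\delta\Big]=\mathrm{Erl}_n(c+n\delta).
$$

Choose $\delta$ so that this is at least $\mathrm{Erl}_n(c)-\eta$, and apply (a). ∎

## C. Proof of Theorem 4.3

The upper bound in (6) follows from (5) and $n!\le e\,n^{n+1/2}e^{-n}$. At $c=n$ it is trivial.

Theorem 4.1 gives $p_n(c)\ge\mathrm{Erl}_n(c)$. Since $\mathrm{Erl}_{n+1}(c)=\mathrm{Erl}_n(c)+c^ne^{-c}/n!$, (7) follows from (6). It remains to prove the lower bound in (6).

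**The chain.** Put $v:=c/n\ge1$ and fix $b>c-\log v$. Then $b>v$, because $n\ge2$ and $\log v<v$. For a large integer $m$, set

$$
\delta:=b/m,\qquad M:=\big\lceil v/(1-e^{-\delta})\big\rceil.
$$

As $m\to\infty$ we have $M\delta\to v$, so we may assume $M\le m$. Take $D>2m$.

Let $S_j=\{0,\dots,D\}\times\{0,\dots,m\}$. The state $(h,r)$ has height $h$ and unit weight. The transitions are as follows.

- For $j<n$, link $j$ sends $(h,r)$ to $(h+g,r-g)$ with probability $(1-e^{-\delta})e^{-\delta g}$, for each integer $g\ge0$ for which this state exists.
- Link $n$ sends $(h,r)$ to $(h,r)$ with probability $e^{-\delta r}$.

The target feature orders $S_n$ lexicographically and puts $*$ at the bottom.

**Exposed states.** Fix arbitrary features at the other nodes. Call $(h,r)\in S_{n-1}$ *exposed* if its upper set contains at least $M$ states of height $h$.

At each height, at most $M-1$ states are not exposed. Indeed, among the non-exposed states of that height, one with the smallest feature has all of them in its upper set.

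Consider a path that starts at $(h_0,m)$ and avoids $*$, and suppose that $x_{n-1}=x_n=(h,r)$ is exposed. Then $h-h_0=m-r$. Write $U_j$ for the upper sets along this path. We claim that $\Lambda>c$.

We may assume $\Lambda<\infty$, so that no $U_j$ contains $*$. If $h(U_{n-1})<h$, the lowest states of $U_{n-1}$ cannot reach $U_n$, and $q_n(U_n\mid U_{n-1})=0$. Hence $h(U_{n-1})=h$. Since $h(U_0)\le h_0$, (c) gives

$$
\prod_{j=1}^{n-1}q_j(U_j\mid U_{j-1})\le e^{-\delta(h-h_0)}=e^{-\delta(m-r)}.
$$

The set $U_{n-1}$ has at least $M$ lowest states. Such a state $(h,r')$ can reach $U_n$ only if $r'\ge r$. Therefore

$$
q_n(U_n\mid U_{n-1})\le\frac1M\sum_{r'\ge r}e^{-\delta r'}\le\frac{e^{-\delta r}}{M(1-e^{-\delta})}\le\frac{e^{-\delta r}}{v}.
$$

Together these give $\Lambda\ge b+\log v>c$. By (a), for small $\epsilon$ every such path has $L>c$, whichever features were chosen.

**Counting the paths.** Let $m\le h\le D-m$ and $0\le r\le m$, and put $g:=m-r$. Starting from $(h-g,m)$, the probability of $x_{n-1}=x_n=(h,r)$ is

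$$
\binom{g+n-2}{n-2}(1-e^{-\delta})^{n-1}e^{-\delta g}\cdot e^{-\delta r}
=\binom{g+n-2}{n-2}(1-e^{-\delta})^{n-1}e^{-b}.
$$

This is nondecreasing in $g$. At height $h$, at least $m+2-M$ values of $g$ give exposed states. Their probabilities sum to at least the sum over $0\le g\le m+1-M$, which equals

$$
A_m:=\binom{m-M+n}{n-1}(1-e^{-\delta})^{n-1}e^{-b}.
$$

Now sum over the $D-2m+1$ heights $h$, and average over the $D+1$ starting values $(h_0,m)$. For every choice of features, some starting value has

$$
\Pr\nolimits_{x_0}[L>c]\ge\frac{D-2m+1}{D+1}\,A_m.
$$

Let $D\to\infty$, and then $m\to\infty$. We obtain $p_n(c)\ge e^{-b}(b-v)^{n-1}/(n-1)!$. Letting $b$ decrease to $c-\log v$ gives

$$
p_n(c)\ge\frac{c^n}{n!}e^{-c}\Big(1-\frac{v+\log v}{c}\Big)^{n-1}
\ge\frac{c^n}{n!}e^{-c}\Big(1-\frac an\Big)^{n-1},
$$

where $a:=1+1/e$ and we used $\log v\le v/e$.

Finally, $-\log(1-x)\le x/\sqrt{1-x}$ for $0\le x<1$, and $(n-1)^2\le n(n-a)$ for $n\ge2$. Hence

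$$
-(n-1)\log(1-a/n)\le\frac{a(n-1)}{\sqrt{n(n-a)}}\le a.
$$

Since $e^{-a}>1/4$, the proof is complete. ∎

## D. Proof of Theorem 4.4

### D.1 Sufficiency

Assume (i), and define

$$
J:=\frac1{\gamma(0)}+\int_0^\infty\frac{dt}{\gamma(t)},\qquad
f(s):=\frac1J\Big(\frac1{\gamma(0)}+\int_0^s\frac{e^t}{\gamma(t)}\,dt\Big).
$$

By Fubini's theorem, $f$ is a calibrator. Since $\gamma$ is nondecreasing, $f(s)\ge e^s/(J\gamma(s))$.

Use the features that Theorem 3.3 provides for $f$. If $L\ge c$, there are numbers $s_j\in[0,L_j]$ with sum $c$. Thus

$$
\prod_jf(L_j)\ge\prod_jf(s_j)\ge\frac{e^c}{(J\gamma(c))^n}.
$$

Markov's inequality and (4) give (8) with $C=J^n$. This argument applies to every tree-like model.

### D.2 Necessity

**The chain.** Fix an integer $M\ge1$. Take an integer $H>2M$ large enough that $1+\log(MH^n)\le H$. Let

$$
S_j=\{1,\dots,H\}^n\times\{1,\dots,M\},
$$

with states written as $(z,s)$. In $S_j$, the height of a state is the lexicographic rank of $(z_1,\dots,z_j)$, and all heights in $S_0$ are zero. The weight is $e^{-z_{j+1}}$ for $j<n$, and one for $j=n$.

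With probability $e^{-s}$, link $j$ adds $2s$ to coordinate $z_j$ and leaves the rest of the state unchanged, provided the resulting state exists. Otherwise it moves to $*$. The target feature is the height, with $*$ at the bottom.

Fix arbitrary features at the other nodes. For $x=(z,s)\in S_{j-1}$, let $W(x)$ be the set of states in $U_{j-1}(x)$ with the same height as $x$. Let $u(x)$ be its total weight. Define

$$
\rho_j(x):=\frac1{u(x)}\sum_{x'=(z',s')\in W(x)}w(x')\,e^{s-s'}\,\mathbf 1[z'_j+2s'\ge z_j+2s]. \tag{9}
$$

**Step 1: separating the links.** We claim that every path from $(z,s)$ that avoids $*$ satisfies

$$
e^{ns-\Lambda}\le\prod_{j=1}^n\rho_j(x_{j-1}). \tag{10}
$$

We may assume $\Lambda<\infty$, so that no upper set $U_j$ on the path contains $*$. We show by backward induction that $h(U_j)=h(x_j)$. This holds for $j=n$.

Suppose it holds for $j$, but $h(U_{j-1})<h(x_{j-1})$. The lowest states of $U_{j-1}$ then have lexicographically smaller first $j-1$ coordinates than $x_{j-1}$. Link $j$ does not change these coordinates. Their successors are therefore idle or lower than $x_j$, and so lie outside $U_j$. This contradicts $\Lambda<\infty$.

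The lowest states of $U_{j-1}$ thus form the set $W(x_{j-1})$. Such a state can reach $U_j$ only if the indicator in (9) equals one. Lemma A.1 gives $q_j(U_j\mid U_{j-1})\le e^{-s}\rho_j(x_{j-1})$, which proves (10).

**Step 2: a bound for each link.** We claim that

$$
\sum_{x\in S_{j-1}}\rho_j(x)\le12H^n. \tag{11}
$$

There are $H^{j-1}$ heights in $S_{j-1}$. Fix one of them, and restrict all sums in this step to states of that height. Write $t=z_j$, so that $w(x)=e^{-t}$. Each pair $(t,s)$ belongs to $m:=H^{n-j}$ states. We split the terms of (9) into two groups.

For terms with $t'\ge t$, write $t'=t+i$ and $s'=s+k$. The indicator requires $k\ge-i/2$. For fixed $x$, these terms sum to at most

$$
m\,\frac{w(x)}{u(x)}\sum_{i\ge0}e^{-i}\sum_{k\ge-i/2}e^{-k}
\le\frac{m}{(1-e^{-1/2})(1-e^{-1})}\,\frac{w(x)}{u(x)}
\le4.1\,m\,\frac{w(x)}{u(x)}.
$$

For terms with $t'<t$, the indicator requires $k:=s'-s\ge1$ and $t'<t\le t'+2k$. Also, $x'\in W(x)$ implies $W(x')\subseteq W(x)$, and hence $u(x')\le u(x)$. For fixed $x'$, summing these terms over $x$ gives at most

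$$
m\,\frac{w(x')}{u(x')}\sum_{k\ge1}2ke^{-k}\le1.9\,m\,\frac{w(x')}{u(x')}.
$$

It follows that $\sum_x\rho_j(x)\le6m\sum_xw(x)/u(x)$.

List the states in order of decreasing feature, breaking ties arbitrarily. Let $\sigma_i$ be the total weight of the first $i$ states. The $i$-th state has $u\ge\sigma_i$. Furthermore $\sigma_1\ge e^{-H}$, and the total weight is at most $Mm$. Therefore

$$
\sum_x\frac{w(x)}{u(x)}\le1+\sum_{i\ge2}\frac{\sigma_i-\sigma_{i-1}}{\sigma_i}
\le1+\log\frac{Mm}{e^{-H}}\le2H.
$$

Each height contributes at most $12mH$, and (11) follows.

**Step 3: summing over starting values.** Let $\Omega$ be the set of starting values $(z,s)$ with $z\in\{1,\dots,H-2M\}^n$ and $1\le s\le M$. Each has exactly one path avoiding $*$, and that path has probability $e^{-ns}$. Write $\Lambda(z,s)$ for its limiting statistic.

Different starting values give different states at every node. By (10), the inequality of arithmetic and geometric means, and (11),

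$$
\sum_{(z,s)\in\Omega}e^{s-\Lambda(z,s)/n}
\le\frac1n\sum_{j=1}^n\sum_{x\in S_{j-1}}\rho_j(x)\le12H^n. \tag{12}
$$

This holds for every choice of features.

**Step 4: the integral converges.** Assume (ii). Features on finite ranges induce only finitely many families of upper sets. One family therefore satisfies (8) along a sequence $\epsilon\to0$.

Let $\ell$ be the value of $L$ on the path from $(z,s)\in\Omega$, for one of these $\epsilon$. It is finite, because the path has positive probability under $P$. Applying (8) at $c=\ell$ gives

$$
e^{-ns}\le C\gamma(\ell)^ne^{-\ell}. \tag{13}
$$

Since $\log\gamma(c)=o(c)$, there is $C'\ge0$ with $C\gamma(c)^n\le e^{c/2+C'}$ for all $c\ge0$. Hence (13) implies $\ell\le As$, where $A:=2n+2C'$ does not depend on $M$, $H$ or $\epsilon$. Substituting this back into (13) gives

$$
e^{s-\ell/n}\ge\frac{1}{C^{1/n}\gamma(As)}.
$$

Let $\epsilon\to0$ along the sequence and apply (12). We obtain

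$$
(H-2M)^n\sum_{s=1}^M\frac1{\gamma(As)}\le12\,C^{1/n}H^n.
$$

Letting $H\to\infty$ and then $M\to\infty$ shows that $\sum_{s\ge1}1/\gamma(As)<\infty$. As $\gamma$ is nondecreasing and at least one, this implies (i). ∎
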